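# A Short Proof of the Threshold Theorem for Logit Pricing with Network Effects

Claude

*Autonomous unpublished manuscript*

### Abstract

A seller prices $n\ge 2$ identical products of nonnegative intrinsic utility. Demand follows a multinomial logit model with a linear network effect of strength $\alpha\ge0$, and the seller can select among demand equilibria. Du, Cooper, and Wang (2016) showed that optimal sales are equal across products when $\alpha$ is below a threshold and favor a single product when $\alpha$ is above it. They also determined how sales vary with $\alpha$ and bounded the threshold. We give a short, self-contained proof of this theorem. In place of their change of coordinates and lattice argument, we use one revenue identity and two revealed-preference comparisons. The proof gives strict monotonicity and raises the lower bound on the threshold from $1/2$ to $1$. It also corrects one endpoint: for $n\ge3$ there is a tie at the threshold, and the original tie-breaking rule resolves it in favor of unequal sales.

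**Keywords:** Pricing, Choice Models, Network Effects, Comparative Statics

## 1 Introduction

A network effect is present when a product becomes more attractive as more people buy it, as happens with messaging services and online games. A firm that sells several such products must weigh the variety created by spreading customers out against the value created by gathering them together. Du et al. (2016) studied this tradeoff in a multinomial logit (MNL) model. Their main result, Theorem 3.1 of that paper, answers three questions for identical products: (1) What does an optimal sales vector look like? (2) How does it move as the network effect grows? (3) At what strength does the seller stop treating the products alike?

The second question is the main obstacle. Revenue is not concave in sales, and the optimizer can jump, so differentiating the optimality conditions is not enough. Du et al. rotate the sales vector by a specially chosen $n\times n$ orthogonal matrix. They show that the new objective is supermodular and the new feasible region is a sublattice, apply the theory of monotone maximizers, and translate the conclusions back into sales.

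We show that these steps can be dropped. Let $\sigma$ be the total of the sales vector $\mathbf q$. At every optimum,
$$\frac{\sigma}{1-\sigma}=\text{revenue}+\alpha\|\mathbf q\|^2 .$$
Both terms on the right rise with $\alpha$ by revealed preference, so total sales rise. The division of those sales among the products depends on $\alpha$ only through $\alpha\sigma$, so a second use of revealed preference shows that the leading product's share cannot fall. The existence of a threshold and all the monotonicity claims follow in a few lines. One further logarithmic inequality gives both the lower bound on the threshold and its exact value for two products. Nothing beyond calculus is needed, and no result is taken from the literature without proof.

Two streams of earlier work are relevant. The first concerns logit pricing. The model, the theorem, the first-order condition, and the idea of shifting sales between two products are due to Du et al. (2016); see also Du (2017). Our Proposition 3.2 is a condensed form of their structural argument. The details of their proof are in an online appendix that we have not consulted. Our comparison is therefore with the outline in their Section 3, and some of our threshold calculations may overlap with theirs. We know of no other proof of the theorem. When $\alpha=0$, the identity above is a form of the familiar relation between optimal revenue and the no-purchase probability; see Li and Huh (2011). Maldonado et al. (2020) prove that total sales rise with the network effect in a different model, with logarithmic effects, in which identical products receive identical prices.

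The second stream supplies mathematical ideas. The revealed-preference comparison is standard, and is the scalar case of the theory of Topkis (1978). The problem of dividing a fixed total among the products is the variational problem of the Curie–Weiss–Potts model, whose maximizers were determined by Ellis and Wang (1990); see also Costeniuc et al. (2005). We do not use their solution, although Appendix B borrows the usual observation that a cubic term forces a discontinuous transition. Our logarithmic inequality is the classical comparison of the logarithmic and identric means (Stolarsky 1975). We prove it by integration, in the manner of Sándor (2015).

Section 2 sets up the model. Section 3 states the theorem and the steps of its proof, and Section 4 concludes. Appendix A contains the complete proof, and Appendix B treats the tie at the threshold.

## 2 The Model

A market of unit size is offered $n\ge2$ products. If product $i$ has price $p_i$ and sales $q_i$, its expected utility is $y-p_i+\alpha q_i$. As in Du et al. (2016), we assume $y\ge0$ and $\alpha\ge0$ and normalize the common price sensitivity to one. Sales are in equilibrium when
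$$q_i=\frac{\exp(y-p_i+\alpha q_i)}{1+\sum_{j}\exp(y-p_j+\alpha q_j)},\qquad i=1,\dots,n .$$
Write $\sigma=\sum_j q_j$. A positive vector $\mathbf q$ with $\sigma<1$ is an equilibrium for exactly one price vector, given by $p_i=y+\alpha q_i-\log q_i+\log(1-\sigma)$. The seller is assumed able to select the equilibrium, and so chooses $\mathbf q$ directly.

Let $\|\cdot\|$ be the Euclidean norm and let $H(\mathbf q)=-\sum_j q_j\log q_j$, with $0\log0=0$. The seller solves
$$\max_{\mathbf q\ge0,\ \sigma\le1}\ \pi_\alpha(\mathbf q),\qquad \pi_\alpha(\mathbf q)=\alpha\|\mathbf q\|^2+H(\mathbf q)+\sigma\bigl(y+\log(1-\sigma)\bigr).\tag{P}$$
The objective is jointly continuous in $(\alpha,\mathbf q)$ as a map into $[-\infty,\infty)$, and the feasible set is compact. Hence optimal solutions exist. Moreover, if $\alpha_k\to\alpha$, every limit point of optimal solutions at $\alpha_k$ is optimal at $\alpha$.

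## 3 The Homogeneous Case

Since $\pi_\alpha$ is unchanged by permuting the products, we always list an optimal solution in decreasing order, $q_1\ge\dots\ge q_n$. We call it *symmetric* if all its entries are equal, and *asymmetric* otherwise. The function
$$R(\alpha)=y+\log(2\alpha-n)-\frac{n}{2\alpha-n},\qquad \alpha>n/2,$$
increases strictly from $-\infty$ to $\infty$, so it has a unique zero $\alpha^R$.

**Theorem 3.1.** *Let $n\ge2$ and $y\ge0$. There is a threshold $\hat\alpha$, depending on $y$ and $n$, at which (P) has a symmetric optimal solution and for which the following holds. Let $\mathbf q^*$ be such a solution at $\alpha=\hat\alpha$, and an arbitrary optimal solution at every other $\alpha\ge0$.*

*(a) For $\alpha\le\hat\alpha$, we have $q_1^*=\dots=q_n^*$, and the common value is strictly increasing in $\alpha$.*

*(b) For $\alpha>\hat\alpha$, we have $q_1^*>q_2^*=\dots=q_n^*$. On this range $q_1^*$ and $\sum_i q_i^*$ are strictly increasing in $\alpha$, and $q_i^*$ is strictly decreasing for $i\ge2$. As $\alpha\to\infty$, we have $q_1^*\to1$ and $q_i^*\to0$ for $i\ge2$.*

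*(c) The threshold satisfies $1\le\hat\alpha\le\alpha^R$. If $n=2$, then $\hat\alpha=\alpha^R$ and every optimal solution at $\hat\alpha$ is symmetric.*

This contains all the conclusions of Theorem 3.1 of Du et al. (2016), whose lower bound is $\hat\alpha>1/2$. The one difference concerns tie-breaking. They select $\mathbf q^*$ by a particular rule, which our statement covers except when $n\ge3$ and $\alpha=\hat\alpha$. At that point their rule selects an asymmetric solution, so their part (a) is false there as printed. One can repair it either by choosing the symmetric solution at $\hat\alpha$, as we do, or by keeping their rule and moving $\hat\alpha$ from part (a) to part (b). Appendix B proves these claims.

The proof has three steps. The first reduces an optimal solution to two numbers.

**Proposition 3.2.** *Every optimal solution has the form $(a,b,\dots,b)$ with $a\ge b>0$, $\sigma<1$, and $2\alpha b\le1$. It satisfies*
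$$2\alpha q_i-\log q_i=C(\sigma)\quad\text{for all } i,\qquad\text{where } C(s)=\frac1{1-s}-\log(1-s)-y.\tag{1}$$

The second step replaces the supermodularity argument. It compares any two optimal solutions directly, so jumps and ties need no separate treatment.

**Proposition 3.3.** *Let $0\le\alpha<\alpha'$. Let $\mathbf q=(a,b,\dots,b)$ and $\mathbf q'=(a',b',\dots,b')$ be optimal at $\alpha$ and $\alpha'$, with totals $\sigma$ and $\sigma'$. Then $\sigma<\sigma'$ and $a/\sigma\le a'/\sigma'$.*

The third step restricts where each kind of solution can occur. It is the only place where $y\ge0$ is used, and then only for $n=2$.

**Proposition 3.4.** *If a symmetric solution is optimal at $\alpha$, then $\alpha\le\alpha^R$. If an asymmetric solution is optimal at $\alpha$, then $\alpha>1$; if in addition $n=2$, then $\alpha>\alpha^R$.*

## 4 Concluding Remarks

The comparative statics in the threshold theorem come from two facts: a stronger network effect raises total sales, and it never lowers the leader's share of them. The first fact does not rely on symmetry. Identity (2) in Appendix A, and its consequence $\sigma<\sigma'$, hold with the same proof when the intrinsic utilities differ across products, provided the network and price sensitivities remain common. We have not revisited the results of Du et al. (2016) on optimal prices or on heterogeneous sensitivities. It would be interesting to know how far the separation into total sales and shares simplifies those as well.

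## Appendix A: Proofs for Section 3

**Proof of Proposition 3.2.** An optimal solution has $\sigma<1$, since $\pi_\alpha=-\infty$ when $\sigma=1$. It has no zero entry, since raising such an entry to a small $\varepsilon$ gains $-\varepsilon\log\varepsilon+O(\varepsilon)>0$. So the gradient of $\pi_\alpha$ vanishes, which is (1).

The second derivative of $\pi_\alpha$ in the direction $(1,-1,0,\dots,0)$ is nonpositive, so
$$4\alpha\le \frac1{q_1}+\frac1{q_2}\le\frac2{q_2}.$$
Thus $2\alpha q_2\le1$, and $t\mapsto2\alpha t-\log t$ is strictly decreasing on $(0,q_2]$. By (1), $q_2=\dots=q_n$. ∎

**Proof of Proposition 3.3.** We use the following fact twice.

> *Revealed preference.* If $t<t'$, and $z$ and $z'$ maximize $tf+g$ and $t'f+g$ over the same set with finite values, then $f(z)\le f(z')$.

Indeed, the two optimality inequalities add up to $(t'-t)(f(z')-f(z))\ge0$.

Multiplying (1) by $q_i$ and summing over $i$ gives $2\alpha\|\mathbf q\|^2+H(\mathbf q)=\sigma C(\sigma)$, that is,
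$$\frac{\sigma}{1-\sigma}=\pi_\alpha(\mathbf q)+\alpha\|\mathbf q\|^2.\tag{2}$$
Now $\pi_\alpha(\mathbf q)<\pi_{\alpha'}(\mathbf q)\le\pi_{\alpha'}(\mathbf q')$, and $\|\mathbf q\|^2\le\|\mathbf q'\|^2$ by revealed preference. Hence (2) gives $\sigma<\sigma'$.

For every probability vector $\mathbf z$,
$$\pi_\alpha(\sigma\mathbf z)=\sigma\bigl(\alpha\sigma\|\mathbf z\|^2+H(\mathbf z)\bigr)+\sigma\Bigl(y+\log\frac{1-\sigma}{\sigma}\Bigr).$$
So $\mathbf q/\sigma$ maximizes $\alpha\sigma\|\mathbf z\|^2+H(\mathbf z)$ over probability vectors, and $\mathbf q'/\sigma'$ does the same with coefficient $\alpha'\sigma'>\alpha\sigma$. By revealed preference, $\|\mathbf q/\sigma\|^2\le\|\mathbf q'/\sigma'\|^2$. Finally,
$$\|\mathbf q/\sigma\|^2=\frac1n+\frac{n}{n-1}\Bigl(\frac a\sigma-\frac1n\Bigr)^2$$
is strictly increasing in $a/\sigma\ge1/n$. Therefore $a/\sigma\le a'/\sigma'$. ∎

**Proof of Proposition 3.4.** At $\alpha=0$, (1) forces symmetry and the claims hold, so let $\alpha>0$. Put $u=2\alpha a$, $v=2\alpha b$, and $\delta=C(\sigma)-1-\log2\alpha$. Then (1) reads
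$$\delta=u-1-\log u=v-1-\log v,\tag{3}$$
so $\delta\ge0$. For $\alpha>n/2$, direct substitution gives $R(\alpha)=1+\log2\alpha-C(n/(2\alpha))$, and hence
$$R(\alpha)=C(\sigma)-C\Bigl(\frac n{2\alpha}\Bigr)-\delta.\tag{4}$$
Note that $C$ is increasing and convex, since $C'(s)=(1-s)^{-2}+(1-s)^{-1}$.

*Symmetric solutions.* Here $\sigma=nb\le n/(2\alpha)$. Either $\alpha\le n/2$, or (4) gives $R(\alpha)\le0$. In both cases $\alpha\le\alpha^R$.

*Asymmetric solutions.* Here $u>v$, and $\log v=\log u-(u-v)$ by (3). Since $\log s>1-1/s$ for $s\ne1$,
$$0<\int_v^u\Bigl(\log s-1+\frac1s\Bigr)ds=(u-v)(\log u+v-1).$$
Thus $-\log u<v-1$, and (3) yields
$$0\le\delta<u+v-2=2\alpha\Bigl(a+b-\frac1\alpha\Bigr).\tag{5}$$
In particular $1/\alpha<a+b<1$, so $\alpha>1$.

Now let $n=2$, so that $\sigma=a+b>1/\alpha$. By (4), (5), and the convexity of $C$,
$$R(\alpha)>\bigl(C'(1/\alpha)-2\alpha\bigr)\Bigl(\sigma-\frac1\alpha\Bigr)=\Bigl(\frac2{\alpha-1}+\frac1{(\alpha-1)^2}-2\Bigr)(\alpha\sigma-1).$$
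If $\alpha\le9/4$, the first factor on the right is at least $\frac85+\frac{16}{25}-2>0$, so $R(\alpha)>0$. If $\alpha>9/4$, then $R(\alpha)>R(9/4)=y+\log\frac52-\frac45>0$, because $y\ge0$. In both cases $\alpha>\alpha^R$. ∎

**Proof of Theorem 3.1.** The set of $\alpha\ge0$ at which some symmetric solution is optimal is closed, by the continuity noted in Section 2. By Proposition 3.4, it contains $[0,1]$ and is contained in $[0,\alpha^R]$, and it equals $[0,\alpha^R]$ when $n=2$. Let $\hat\alpha$ be its largest element. Part (c) follows, with its last claim given by Proposition 3.4 at $\alpha=\alpha^R$.

For $\alpha>\hat\alpha$, every optimal solution has $a>b$ by the definition of $\hat\alpha$. For $\alpha<\hat\alpha$, apply Proposition 3.3 with a symmetric solution at $\hat\alpha$. This gives $a/\sigma\le1/n$, so $a=b$.

By Proposition 3.3, both $\sigma$ and $a=\sigma\cdot(a/\sigma)$ are strictly increasing in $\alpha$ on all of $[0,\infty)$. This proves (a) and the increasing claims in (b). When $a>b$, (1) gives
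$$2\alpha=\frac{\log a-\log b}{a-b}=\int_0^1\frac{dt}{ta+(1-t)b}.$$
The right side is decreasing in both $a$ and $b$. Since $\alpha$ and $a$ increase together, $b$ must strictly decrease along asymmetric optimal solutions.

Finally, let $\alpha\to\infty$. Then $b\le1/(2\alpha)\to0$, so $C(\sigma)\ge-\log b\to\infty$ by (1). Hence $\sigma\to1$ and $a=\sigma-(n-1)b\to1$. ∎

## Appendix B: Tie-Breaking at the Threshold

This appendix is not needed for Theorem 3.1. It justifies the correction described in Section 3.

Among optimal solutions, Du et al. (2016, equations (9) and (10)) select one that maximizes the sum of its rotated coordinates. For a vector $(a,b,\dots,b)$, this sum is
$$\frac{\sigma}{\sqrt n}+(a-b)\sum_{i=2}^n\frac1{\sqrt{i(i-1)}}.\tag{6}$$

**Proposition B.1.** *Let $n\ge3$. Every optimal solution at $\hat\alpha$ that maximizes (6) is asymmetric. With this selection, the conclusions of Theorem 3.1(a) hold for $\alpha<\hat\alpha$, and those of Theorem 3.1(b) hold for $\alpha\ge\hat\alpha$.*

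**Proof.** Let $\bar{\mathbf q}$ be a limit point of optimal solutions as $\alpha\downarrow\hat\alpha$. It is optimal at $\hat\alpha$. The approximating solutions satisfy $b\le1/(2\alpha)<a$, because $a\ne b$ both solve (1) and $2\alpha t-\log t$ is injective on $(0,1/(2\alpha)]$.

If $\bar{\mathbf q}$ were symmetric, all its entries would therefore equal $c=1/(2\hat\alpha)$. In the direction $(2,-1,-1,0,\dots,0)$, the first three derivatives of $\pi_{\hat\alpha}$ at $\bar{\mathbf q}$ would be $0$, $6(2\hat\alpha-1/c)=0$, and $6/c^2>0$. This contradicts optimality, so $\bar{\mathbf q}$ is asymmetric.

By Proposition 3.3 and passage to the limit, the total sales of $\bar{\mathbf q}$ are at least those of any symmetric optimal solution at $\hat\alpha$. Hence $\bar{\mathbf q}$ has a strictly larger value of (6) than any such solution, which proves the first claim. The second claim follows because the monotonicity arguments in the proof of Theorem 3.1 apply to any two asymmetric optimal solutions at different values of $\alpha$. ∎

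Under this rule and for $n\ge3$, the selected solution is symmetric exactly on $[0,\hat\alpha)$. That interval is not closed, so no other choice of threshold would make the original statement literally correct.
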